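# Nearly Tight Per-Agent Query Bounds for Cooperative Monotone Submodular Maximization Without Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Malkomes et al., each of $n$ non-communicating agents selects $k$ out of $m$ elements, and the team earns the value of a monotone submodular function on the union. Their algorithm has every agent solve the whole team's problem. We prove that this duplication is unavoidable up to logarithmic factors.

Fix a constant approximation ratio, and let $K=nk$ lie between a large multiple of $\log^4 m$ and a small multiple of $m$. Then a budget of $\Omega(m/\log m)$ value queries *per agent* is necessary, regardless of $n$. This holds even if the agents have names, share randomness, and each read $o(K/\log^3 m)$ bits from their teammates. With $O(K\log m)$ bits each, $O((m/n)\log m)$ queries per agent give a constant ratio.

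More generally, let $\alpha\le 1/3$ and $C\alpha^{-5}\log^4 m\le K\le\alpha^6m/C$, where $C$ is an absolute constant. Without communication, the per-agent cost of ratio $\alpha$ is then $\alpha^3m/\min\{n,1/\alpha\}$, up to powers of $\log m$.

**Keywords:** Cooperative agents, Submodular maximization, Query complexity, Communication

## 1. INTRODUCTION

We ask whether agents that cannot communicate can still share the effort of planning. Consider a fleet of underwater vehicles, each of which must choose a few sites to survey and must evaluate candidate plans on board. Each vehicle supplies a $1/n$ fraction of the final plan, so one might hope that it needs only a $1/n$ fraction of the computation.

Malkomes et al. [10] formalized this kind of cooperation. In their algorithm GREEDY-SAMPLING, each agent computes the greedy solution for the team's entire budget $K=nk$ and samples $k$ of its elements. They prove a ratio of $(1-1/e)^2$, so decentralization costs only a constant factor in reward. It costs a factor of $n$ in total computation, however, because every agent repeats the work of a central planner.

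We show that this second cost is inherent. An agent can find $k$ valuable elements cheaply. The expensive part is learning whether they will remain valuable beside the choices of its teammates.

**Contributions:** Our results concern monotone submodular rewards, ratios $\alpha\le1/3$, and budgets with $C\alpha^{-5}\log^4m\le K\le\alpha^6m/C$.

Our main result (Theorem 2) is that ratio $\alpha$ requires a budget of $\Omega(\alpha^4m/\log m)$ queries per agent. The bound allows queries of any size, arbitrary prior coordination, and up to $c\alpha^5K/\log^3m$ incoming bits per agent, for a small constant $c$. For constant $\alpha$, it improves the bound implied by previous work [14] by a factor of nearly $n$. In that case both the query bound and the communication threshold are optimal up to logarithmic factors.

We match the bound, up to logarithmic factors, with an algorithm for indistinguishable agents (Theorem 1). As a result, a non-communicating team needs fewer queries per agent than a single planner by a factor of
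$$\tilde\Theta\big(\min\{n,\,1/\alpha\}\big),$$
where tildes hide powers of $\log m$ (Corollary 2). The work divides among the first $1/\alpha$ agents, and further agents give essentially no help.

## 2. RELATED WORK

For a single planner seeking a constant ratio, Kuhnle [8] and Li et al. [9] proved a lower bound of $\Omega(m/K)$ queries. Peng and Rubinstein [14] raised this to $\tilde\Omega(m)$, even for modular functions. For a team, their result gives $\tilde\Omega(m/n)$ queries per agent. Modular instances cannot give more for small constant ratios (Proposition 1). We share with [14] the idea of concealing valuable elements among random weights.

Distributed algorithms such as [3, 12, 13] partition the ground set and merge the partial solutions centrally. The closest result to ours is due to Mirrokni and Zadimoghaddam [12]. They show that randomized composable core-sets of size $k<K$ have ratio $\Theta(\sqrt{k/K})$. The tension between local value and global redundancy is already present there, and our decoys and two-way sampling rule are in the same spirit. Their machines, however, see only their own part of the input. Our agents can query the entire function, so the obstacle must come from the cost of the queries.

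Other lower bounds restrict which decisions an agent observes [6, 7] or which elements each party holds [4]. For exhaustive search, Fraigniaud, Korman and Rodeh [5] show that uncoordinated agents do obtain a speed-up linear in their number.

Our analysis borrows two ideas from adaptive sensing [1, 15]. One is to orthogonalize measurements so that Gaussian noise is fresh at every step. The other is to track the measurement energy spent on each coordinate. We need an exponentially small failure probability, and we prove the required statement from scratch.

## 3. PROBLEM DESCRIPTION

Let $\mathcal V$ have $m$ elements, and let $f:2^{\mathcal V}\to\mathbb R$ be monotone and submodular with $f(\emptyset)=0$. Write $f(A\mid S)=f(A\cup S)-f(S)$. A *query* returns the exact value of $f$ on any set. Agent $i$ outputs a set $S_i$ of at most $k$ elements. Put
$$K=nk,\qquad \mathrm{OPT}=\max_{|S|\le K}f(S).$$
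The team has *ratio* $\alpha$ if $\mathbb E[f(\bigcup_iS_i)]\ge\alpha\,\mathrm{OPT}$ for every such $f$.

**Agent Strategies:** In a *symmetric strategy*, all agents run one program with independent private coins and exchange nothing. This captures the indistinguishable agents of [10], without restricting them to multinomial sampling. Let $q^*(\alpha)$ be the least worst-case number of queries per agent with which a symmetric strategy has ratio $\alpha$.

Our lower bounds hold for the larger class of *$(q,b)$-protocols*. Here the agents may run different programs, share a random string, and send messages over any number of rounds. Each agent makes at most $q$ queries and reads at most $b$ bits in total. Once the random string is fixed, every action of an agent is determined by the oracle answers and bits it has seen. The rule that delivers bits does not consult $f$. We may assume that the programs respect their budgets, including $k$, whatever answers and bits they receive.

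Logarithms are natural unless marked otherwise. Throughout, $c$ is a sufficiently small and $C$ a sufficiently large absolute constant, and we assume
$$0<\alpha\le\tfrac13,\qquad C\alpha^{-5}\log^4m\;\le\;K\;\le\;\alpha^6m/C. \tag{1}$$
In particular, $m$ and $K$ are large.

## 4. ALGORITHMS

We first record what follows from known methods, and then give our algorithm for small ratios.

### 4.1 Sampling from a large solution

Order the elements of a set $P$, and give each $x\in P$ the *chain weight* $w_x=f(x\mid P_{<x})$. As in [10], submodularity and monotonicity give
$$w(P)=f(P),\qquad f(R)\ge w(R\cap P)\quad\text{for every }R. \tag{2}$$
The sampling argument of [10] extends to agents that sample from different sets.

**LEMMA 1.** *Let $\lambda\in(0,1]$, and suppose the agents independently produce pairs $(P_i,S_i)$. Assume that $\Pr[f(P_i)\ge v]\ge\lambda$ and that, given $P_i$, each of its elements lies in $S_i$ with probability at least $\lambda/n$. Then $\mathbb E[f(\bigcup_iS_i)]\ge(1-e^{-\lambda^2})v$.*

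**Proof of Lemma 1.** Condition on $U=S_1\cup\dots\cup S_{i-1}$. Applying (2) to $f(\cdot\mid U)$ gives
$$\mathbb E[f(S_i\mid U)]\ge\frac\lambda n\,\mathbb E[f(P_i\mid U)]\ge\frac{\lambda^2}{n}\big(v-f(U)\big).$$
After $n$ agents, the expected shortfall from $v$ is therefore at most $(1-\lambda^2/n)^nv$. □

The deterministic threshold greedy algorithm of Badanidiyuru and Vondrák [2] has ratio $1-1/e-\varepsilon$ and uses $O(\frac m\varepsilon\log\frac m\varepsilon)$ queries. So each agent can find $K$ elements of value at least $0.6\,\mathrm{OPT}$ and output $k$ of them at random. Lemma 1 with $\lambda=1$ then gives
$$q^*(1/3)=O(m\log m). \tag{3}$$
There are two simple situations in which the team can divide this work.

**PROPOSITION 1.** *(a) For modular $f$, a symmetric strategy has ratio $1-e^{-1/8}$ with at most $m/(2n)$ queries per agent. (b) For monotone submodular $f$, there is a $(q,b)$-protocol of ratio $0.6$ with $q=O((m/n)\log m)$ and $b=O(K\log m)$.*

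**Proof of Proposition 1.** (a) Each agent queries $\lfloor m/(2n)\rfloor$ distinct random elements and keeps the best $k$, breaking ties by a fixed order. Each of the best $K$ elements of $\mathcal V$ is queried with probability at least $1/(4n)$. Given this, the expected number of better elements queried is at most $k/2$. By Markov's inequality the agent outputs the element with probability at least $1/(8n)$, so the team does with probability at least $1-e^{-1/8}$.

(b) The agents run threshold greedy in relay, each making a $1/n$ share of the queries. The state consists of the current set, the best singleton and two counters. It takes $O(K\log m)$ bits, and the relevant function values can be recovered with two queries. The last agent sends everyone their part of the solution. □

### 4.2 Scanning by group tests

For small ratios, an agent examines only part of $\mathcal V$, and it does so in groups. Set
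$$\beta=128\alpha,\qquad g=\Big\lfloor\frac1{128\beta^2\log m}\Big\rfloor,\qquad \Gamma=\lceil\log_2m\rceil+1,\qquad \nu=\min\Big\{n,\frac1{3\beta\Gamma}\Big\}.$$
If $g=0$, the agent uses the strategy behind (3). Otherwise let $T=\lceil\beta m/(\nu g)\rceil$.

The routine SCAN$(\tau)$ maintains sets $H\subseteq S$, both initially empty. An element $x$ is *heavy* if $f(x\mid S)\ge\beta\tau$, and *light* otherwise. To *inspect* $x$, we compute $f(x\mid S)$ and add $x$ to $S$ if it is heavy. If the computed marginal is at least $\tau/2$, we also add $x$ to $H$. The routine performs up to $T$ rounds:

1. Draw $x_1,\dots,x_{2g}$ independently and uniformly from $\mathcal V$. Let $G$ contain the first $g$ draws and $G'$ the last $g$.
2. Compute $F=f(S\cup G)-f(S\cup G')$. If $F\ge\tau/4$, raise an *alarm* and inspect all the draws in order. Otherwise inspect only $x_1$.

The routine stops as soon as $f(S)\ge\beta K\tau$, in which case we say it *fills*. It also stops if an alarm adds no element, in which case it *aborts*. It follows that $|S|\le K$ and $|H|\le\lceil2\beta K\rceil\le3\beta K$.

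The strategy SCAN-SAMPLING queries $f(\mathcal V)$, which we may assume is positive. It then runs SCAN$(\tau)$ for $\tau=2^{-j}f(\mathcal V)/K$, $j=0,\dots,\Gamma-1$. Let $P$ be the most valuable of the resulting sets $S$, and let $H^*$ be the union of the sets $H$. The agent chooses $P$ or $H^*$ by a fair coin. It outputs a uniformly random $k$-subset of the chosen set, or the whole set if that is smaller.

**THEOREM 1.** *Under (1), SCAN-SAMPLING is a symmetric strategy of ratio $\alpha$ that makes $O\big((\alpha^4+\alpha^3/n)\,m\log^3m\big)$ queries per agent.*

**Proof of Theorem 1.** If $g=0$, then $\alpha^4=\Omega(1/\log^2m)$ and (3) suffices. Assume $g\ge1$. The definitions and (1) give
$$\beta\le\tfrac18,\qquad g\le K,\qquad 64gK\le T\le m,\qquad \beta\le\nu gT/m\le2\beta.$$
For the lower bound on $T$, note that $64g^2K\le K/\beta^4\le\beta^2m\le\beta m/\nu$.

A run raises at most $K+1$ alarms, so it makes $O(T+gK)=O(T)$ queries. Since $1/g=O(\beta^2\log m)$ and $1/\nu\le1/n+3\beta\Gamma$, the $\Gamma$ runs together meet the stated bound.

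Because $\mathrm{OPT}\le f(\mathcal V)\le m\,\mathrm{OPT}$, some run has $K\tau\le\mathrm{OPT}<2K\tau$. We analyze that run. If it fills with probability at least $1/2$, then Lemma 1 with $\lambda=1/2$ gives reward at least $(1-e^{-1/4})\beta K\tau\ge\alpha\,\mathrm{OPT}$. So assume it fills with probability less than $1/2$.

*Many rounds are clean.* Condition on the state at the start of a round and on all $2g$ draws being light. Then $F$ has mean zero, and changing one draw changes $F$ by at most $\beta\tau$. The bounded differences inequality [11] gives
$$\Pr[|F|\ge\tau/8]\le2\exp\Big(-\frac{2(\tau/8)^2}{2g\beta^2\tau^2}\Big)\le\frac2{m^2}. \tag{4}$$
The run thus aborts with probability at most $2/m\le1/8$. It performs all $T$ rounds with probability at least $3/8$.

Call a round *clean* if at most a $1/(8g)$ fraction of $\mathcal V$ is heavy when it starts. Any other round adds $x_1$ to $S$ with probability more than $1/(8g)$. The expected number of such rounds is therefore at most $8gK\le T/8$. This leaves at least $T/4$ clean rounds in expectation.

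*Clean rounds find optimal elements.* Let $O$ be an optimal set, with chain weights $w$. Fix the state at the start of a clean round, and consider $2g$ independent uniform light draws. Call $o\in O$ *visible* for these draws if $F>-\tau/8$ and $f(o\mid S\cup G)\ge\tau/2$.

We have $f(S\cup G)\le\beta K\tau+g\beta\tau\le\mathrm{OPT}/4$, so
$$\sum_{o\in O}f(o\mid S\cup G\cup O_{<o})\ge\tfrac34\mathrm{OPT}.$$
Each term is at most $w_o$. The terms with $f(o\mid S\cup G)<\tau/2$ total at most $K\tau/2\le\mathrm{OPT}/2$. By (4), the visible elements therefore have expected weight at least $(1-2/m^2)\mathrm{OPT}/4\ge\mathrm{OPT}/6$.

Now replace a draw $x_j$, with $j\le g$, by a visible $o$. The new value of $F$ is at least $-\tau/8-\beta\tau+\tau/2\ge\tau/4$. So an alarm is raised, and $o$, the only heavy draw, enters $H$.

In the actual round, the probability that $x_j=o$ and all other draws are light is at least $\frac1m(1-\frac1{8g})^{2g}\ge\frac3{4m}$. For heavy $o$, these events are disjoint over the pairs $(j,o)$. Hence a clean round increases $w(H\cap O)$ by at least $g\cdot\frac3{4m}\cdot\frac{\mathrm{OPT}}6$ in expectation. At the end of the run,
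$$\mathbb E[w(H\cap O)]\ge\frac{gT}{32m}\,\mathrm{OPT}.$$

*The team collects them.* Since $|H^*|\le3\beta K\Gamma$, an agent outputs $o$ with probability at least $p_o=\frac{\nu}{2n}\Pr[o\in H]$. Also $\Pr[o\in H]\le2gT/m$, so $np_o\le2\beta\le1$. Some agent therefore outputs $o$ with probability at least $1-e^{-np_o}\ge np_o/2$. By (2), the expected reward is at least
$$\frac\nu4\,\mathbb E[w(H\cap O)]\ge\frac{\nu gT}{128m}\,\mathrm{OPT}\ge\alpha\,\mathrm{OPT}.\qquad\square$$

## 5. LOWER BOUNDS

We now show that both terms in Theorem 1 are necessary. The hard instances contain a few valuable elements planted among noisy weights, so we first bound how many of these an algorithm can find.

### 5.1 Finding planted elements

A measurement along a unit vector spreads one unit of squared mass over the coordinates. At noise level $\sigma$, a coordinate should need mass about $\sigma^2$ before it can be recognized. So $q$ measurements should examine about $q/\sigma^2$ elements. The next lemma proves this with an exponential tail, which will let us take a union bound over all incoming messages.

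**LEMMA 2.** *Let $0<p\le1/2$ and $0<\sigma\le1$. Let $X$ contain each element of $\mathcal V$ independently with probability $p$. Let $y=\mathbf 1_X+\sigma z$, where $z$ is an independent standard Gaussian vector. A deterministic algorithm adaptively measures at most $q$ linear forms $\langle v,y\rangle$ and then names a set $R$ with $|R|\le s$. For $0<a\le N$, put*
$$L=\lceil\log_2(m+1)\rceil+1,\qquad h=\frac{\sigma^2a^2}{128L^2N}.$$
*If $h\ge32$ and $a\ge32p\,(s+1024q/\sigma^2)$, then*
$$\Pr\big[\,|R\cap X|\ge a\text{ and }|X|\le N\,\big]\le4e^{-h/8}.$$

**Proof of Lemma 2.** By Gram–Schmidt, we may assume that $q\le m$ and that the algorithm measures exactly $q$ orthonormal vectors $v_1,\dots,v_q$. Its answers are $r_t=\langle v_t,\mathbf 1_X\rangle+\sigma\xi_t$. By rotation invariance, $\xi_t$ is standard Gaussian given $X$ and the earlier answers.

We add independent randomness that the algorithm does not see. Let $\theta=h/a\le1$ and $\eta=\sigma^2/128$. Form $Y\subseteq X$ by keeping each element with probability $\theta$. Give each $x\in\mathcal V$ a threshold $\eta_x$, uniform in $(0,\eta)$.

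Let $\ell_x(t)=\sum_{j\le t}v_j(x)^2$. Let $t_x$ be the first $t$ with $\ell_x(t)>\eta_x$, or $q+1$ if there is none. The set $E_t=\{x:t_x\le t\}$ is determined by the thresholds and $r_1,\dots,r_{t-1}$. Define
$$M=E_q\cup R,\qquad J=|M\cap Y|,\qquad \Delta_t=\langle v_t,\mathbf 1_{Y\setminus E_t}\rangle,\qquad D=\sigma^{-2}\sum_t\Delta_t^2,$$
and consider the event
$$\mathcal E=\{\,J\ge h/2,\quad D\le J/4,\quad |M|\le s+8q/\eta\,\}.$$
Step 1 shows that $\mathcal E$ has conditional probability at least $1/2$ given the event in the lemma. Step 2 shows that $\Pr[\mathcal E]\le2e^{-h/8}$. Together they prove the lemma.

*Step 1.* Fix $X$ and $z$ with $|R\cap X|\ge a$ and $|X|\le N$. This fixes $R$ and all the $v_t$. We have $\Pr[x\in E_q]=\min\{1,\ell_x(q)/\eta\}$, so $\mathbb E|E_q|\le q/\eta$. The bound on $|M|$ in $\mathcal E$ thus fails with probability at most $1/8$.

Let $\mu=\sum_{x\in X}\Pr[x\in M]$, so that $\mu\ge a$. The variable $J$ is a sum of independent indicators with mean $\theta\mu\ge h$. By Chebyshev's inequality, $\Pr[J<\theta\mu/2]\le4/h\le1/8$.

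To bound $D$, fix the thresholds and average over $Y$:
$$\mathbb E_Y\sum_t\Delta_t^2\le\theta^2\sum_t\langle v_t,\mathbf 1_{X\setminus E_t}\rangle^2+\theta\sum_{x\in X}\ell_x(t_x-1). \tag{5}$$
Since $\ell_x(t_x-1)\le\min\{\ell_x(q),\eta\}$, the second sum is at most $\eta\mu$.

For the first sum we use the dyadic argument of Rademacher and Menshov. The times $t_x$ lie in $\{1,\dots,2^{L-1}\}$. The dyadic intervals of this range form $L$ partitions of it, and every suffix is a disjoint union of at most $L$ of these intervals. For a dyadic interval $I$, let $X_I=\{x\in X:t_x\in I\}$. The inequalities of Cauchy–Schwarz and Bessel give
$$\sum_t\langle v_t,\mathbf 1_{X\setminus E_t}\rangle^2\le L\sum_I\sum_t\langle v_t,\mathbf 1_{X_I}\rangle^2\le L\sum_I|X_I|\le L^2N.$$
Substituting into (5),
$$\mathbb E D\le\frac{\theta(\theta L^2N+\eta\mu)}{\sigma^2}=\frac{\theta(a+\mu)}{128}\le\frac{\theta\mu}{64}.$$
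So $\Pr[D>\theta\mu/8]\le1/8$. Outside these three failure events, $\mathcal E$ holds.

*Step 2.* Let $\mathbb P$ be the joint law of $X$, $Y$, the thresholds and the answers. Define $\mathbb Q$ in the same way, except that the conditional mean of $r_t$ is lowered by $\Delta_t$. That mean becomes
$$\langle v_t,\mathbf 1_{X\setminus Y}+\mathbf 1_{Y\cap E_t}\rangle.$$

Under $\mathbb Q$, condition on $X\setminus Y$ and on the thresholds. Each remaining element lies in $Y$ independently, with probability $p\theta/(1-p+p\theta)\le2p\theta$. We can run the experiment while looking at whether $x\in Y$ only when $x$ enters $M$, that is, at time $t_x\le q$ or when $R$ is named. Each element that enters $M$ multiplies $\exp(J-4p\theta|M|)$ by a factor whose conditional mean is at most $(1+2(e-1)p\theta)e^{-4p\theta}\le1$. Hence $\mathbb E_{\mathbb Q}\exp(J-4p\theta|M|)\le1$.

On $\mathcal E$, the hypothesis on $a$ gives $4p\theta|M|\le\theta a/8=h/8$. Therefore
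$$\mathbb E_{\mathbb Q}[e^J\mathbf 1_{\mathcal E}]\le e^{h/8}. \tag{6}$$

Put $Z=\sigma^{-1}\sum_t\xi_t\Delta_t$, where $\xi_t=(r_t-\langle v_t,\mathbf 1_X\rangle)/\sigma$. The ratio of the Gaussian densities is $d\mathbb P/d\mathbb Q=\exp(Z+D/2)$. Each $\Delta_t$ is determined before $\xi_t$ is drawn, so $\mathbb E_{\mathbb P}\exp(Z-D/2)=1$. Thus $\mathbb P[Z-D/2\ge h/8]\le e^{-h/8}$. On the part of $\mathcal E$ where $Z-D/2<h/8$,
$$Z+D/2\le h/8+D\le J/2\le J-h/4.$$
With (6), this gives $\mathbb P[\mathcal E]\le e^{-h/8}+e^{-h/4}e^{h/8}=2e^{-h/8}$. □

### 5.2 Hiding redundancy from each agent

We split the planted elements into a small useful class $B$ and a large class $A$ of decoys. The decoys have little joint value, but this shows only in a query that contains many of them. Set
$$\gamma=\frac\alpha5,\qquad \sigma=\frac{\gamma}{4\sqrt{\log m}},\qquad p=\frac{2K}{\gamma m},\qquad a=\gamma K,\qquad s=\frac{2K}\gamma,\qquad N=\frac{4K}\gamma.$$
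Draw $X$ and $z$ as in Lemma 2. Independently place each element of $X$ in $B$ with probability $\gamma$, and otherwise in $A$. Give each $x\in\mathcal V$ the weight $u_x=\gamma+\sigma z_x$, and define
$$f(S)=\min\Big\{K,\;\;u(S)+|S\cap B|+\min\{|S\cap A|,\,a\}\Big\}. \tag{7}$$
The outer cap makes large queries uninformative. The noise makes it expensive to gather $a$ decoys into a small query.

**THEOREM 2.** *Under (1), every $(q,b)$-protocol with ratio $\alpha$ and $b\le c\,\alpha^5K/\log^3m$ has*
$$q\ge c\,\alpha^4m/\log m.$$

**Proof of Theorem 2.** Suppose that $q$ is smaller. Let $\mathcal G$ be the event that $|X|\le N$, that $|B|\ge K$, and that $u_x\in[\gamma/2,3\gamma/2]$ for all $x$. The last condition fails with probability at most $2/m$. Since $\mathbb E|X|=N/2$ and $\mathbb E|B|=2K$, Chebyshev's inequality gives $\Pr[\mathcal G]\ge0.9$.

On $\mathcal G$, the function $f$ is monotone and submodular, because sums and truncations preserve these properties. Moreover $\mathrm{OPT}=K$. Writing $U$ for the team's output, we obtain
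$$\mathbb E[f(U)\mathbf 1_{\mathcal G}]\ge0.9\,\alpha K=4.5\,\gamma K. \tag{8}$$

*An ideal execution.* Run the protocol, with the same random string, on
$$\tilde f(S)=\min\{K,\;u(S)+|S\cap X|\}=\min\{K,\;\gamma|S|+\langle\mathbf 1_S,y\rangle\}.$$
This execution does not depend on how $X$ is split into $A$ and $B$. Its output $\tilde U$ therefore satisfies
$$\mathbb E|\tilde U\cap B|\le\gamma K. \tag{9}$$

Call a query $S$ *revealing* if $|S|\le s$ and $|S\cap X|\ge a$. On $\mathcal G$, every other query has $f(S)=\tilde f(S)$. Indeed, if $|S|>s$ then both values equal $K$, and if $|S\cap X|<a$ then the inner cap in (7) is inactive. So if $\mathcal G$ holds and the ideal execution has no revealing query, the two executions coincide and $U=\tilde U$.

*Revealing queries are unlikely.* Fix the random string, an agent $i$, an index $t\le q$, and a string $\omega\in\{0,1\}^b$. Simulate agent $i$ alone, taking its incoming bits from $\omega$ and answering its queries by $\tilde f$. Name its $t$-th query if that query exists and has size at most $s$, and otherwise name the empty set.

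This is an algorithm of the kind in Lemma 2, with
$$h=\frac{\gamma^5K}{8192\,L^2\log m}.$$
Assumption (1) gives $p\le1/2$ and $h\ge64\log m$. It also gives $32ps=128K^2/(\gamma^2m)\le a/2$. For small enough $c$, we have $b\le h/16$ and $q\le\gamma^4m/(2^{21}\log m)$. The latter implies $32p\cdot1024q/\sigma^2\le a/2$, so the lemma applies.

In the ideal execution, agent $i$ behaves as in the simulation for some $\omega$, namely the bits it actually reads, padded with zeros. We take a union bound over $i$, $t$ and $\omega$. The probability that $\mathcal G$ holds and some ideal query is revealing is at most
$$nq\,2^b\cdot4e^{-h/8}\le4m^2e^{-h/16}\le1/m.$$

*The reward.* On $\mathcal G$ we have $f(U)\le\min\{K,\ \frac32\gamma K+a+|U\cap B|\}$. Combining this with (9) and $1/m<\gamma/2$,
$$\mathbb E[f(U)\mathbf 1_{\mathcal G}]\le\frac Km+\frac32\gamma K+\gamma K+\gamma K<4\gamma K. \tag{10}$$
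This contradicts (8). □

Without communication, the cost cannot be shifted to a few powerful agents.

**COROLLARY 1.** *Assume (1). Suppose a protocol without communication has ratio $\alpha$, and agent $i$ has query budget $q_i$. Then more than $\alpha n/10$ agents have $q_i\ge c\,\alpha^4m/\log m$. For constant $\alpha$, the budgets total $\Omega(nm/\log m)$.*

**Proof of Corollary 1.** Suppose that at most $\alpha n/10=\gamma n/2$ agents have such budgets. Apply the ideal execution only to the other agents. The excluded agents select at most $\gamma K/2$ elements of $B$. The left side of (10) is then less than $4.5\gamma K$, which still contradicts (8). □

### 5.3 The speed-up of a team

It remains to account for the term $\alpha^3m/n$, which dominates when $n<1/\alpha$. This term reflects the cost for a single planner. For constant $\alpha$, the following bound is that of [14] up to logarithmic factors.

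**PROPOSITION 2.** *Under (1), every protocol of ratio $\alpha$ has $nq\ge c\,\alpha^3m/\log m$, even with unlimited communication and modular rewards.*

**Proof of Proposition 2.** Keep $\gamma$, $\sigma$, $a$ and the weights $u_x$ from Section 5.2. Now take $p=2K/m$, $s=K$ and $N=4K$, and let $f(S)=u(S)+|S\cap X|$. Let $\mathcal G$ be the event that $K\le|X|\le N$ and all weights lie in $[\gamma/2,3\gamma/2]$. Then $\Pr[\mathcal G]\ge0.9$, and $\mathrm{OPT}\ge K$ on $\mathcal G$, so (8) holds.

With its random string fixed, the whole team is one algorithm that makes at most $nq$ linear measurements and names $U$. If $nq\le\gamma^3m/(2^{21}\log m)$, then Lemma 2 applies with $h=\gamma^4K/(8192L^2\log m)\ge64\log m$. It gives $\Pr[\mathcal G\text{ and }|U\cap X|\ge a]\le1/m$. Hence
$$\mathbb E[f(U)\mathbf 1_{\mathcal G}]\le\tfrac32\gamma K+\gamma K+K/m<3\gamma K,$$
contradicting (8). □

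**COROLLARY 2.** *Under (1),*
$$\Omega\Big(\frac{\alpha^3m}{\min\{n,1/\alpha\}\,\log m}\Big)\;\le\;q^*(\alpha)\;\le\;O\Big(\frac{\alpha^3m\log^3m}{\min\{n,1/\alpha\}}\Big).$$
*The same bounds hold if the agents have names and shared randomness. The speed-up over a single planner with budget $K$ is $\tilde\Theta(\min\{n,1/\alpha\})$.*

**Proof of Corollary 2.** The upper bound is Theorem 1. The lower bound is the larger of those in Theorem 2 and Proposition 2, which hold for all $(q,0)$-protocols. A single planner is the case $n=1$, $k=K$, where the cost is $\tilde\Theta(\alpha^3m)$. □

## 6. CONCLUSION

In the range (1), we determined the per-agent query cost of cooperative monotone submodular maximization up to a factor of $O(\log^4m)$. For a constant ratio, the design of GREEDY-SAMPLING is essentially forced. Once its greedy step is replaced by a fast one, no algorithm without communication saves more than a factor of $O(\log^2m)$ in queries. Prior coordination does not change this. Nor does communication, until an agent may read nearly as many bits as it takes to describe the whole team's solution.

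We have not determined the exact logarithmic factors, the cost outside the range (1), or the dependence of the communication threshold on $\alpha$.
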